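# The Memory and Computational Cost of Person-by-Person Optimality in Observable Teams with Delayed Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite partially observable teams whose members share observations and actions with a delay of $n$ steps. We ask what it costs, given the model, to reach a joint policy that no single member can improve by more than $\epsilon$ in average reward per step. For rank-$d$ dynamics, a $\gamma$-observable joint sensor and horizon $H$, we show that member-side value iteration finds such a policy using windows of length $O(\gamma^{-4}\log(2dH/\epsilon)+(n-1)/\epsilon)$. We prove that the delay term is optimal in the worst case, up to constants. This lower bound is unconditional and applies to every finite-state representation of the history. It holds for two members whose joint observation reveals the state, with rank polynomial in $n/\epsilon$ and alphabets that grow with $n/\epsilon$. Finally, for every fixed $n\ge2$ and inverse-polynomial $\epsilon$, computing the first decisions of such a policy is PSPACE-complete. This remains true for two members, a time-invariant kernel of rank at most five, and sensors that are individually $\gamma$-observable for any fixed $\gamma<1$.

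## I. Introduction

Cooperative multi-agent systems often exchange their data with a delay. Witsenhausen [2] formalized this situation as the $n$-step delayed sharing pattern. For $n\ge2$, the belief on the state given the shared data is not a sufficient statistic [3]. An optimal policy can be computed by a coordinator that optimizes over prescriptions, that is, maps from private information to actions [4].

A different line of work asks each member to solve an ordinary dynamic program over its own actions [5]. Ren, Parisini and Malikopoulos [1] combine this idea with low-rank representation learning. They rely on the fact that a $\gamma$-observable partially observable Markov decision process (POMDP) is close to a Markov model on windows of logarithmic length [6], [7]. They propose that value iteration by each member on such a model recovers its component of a team-optimal policy.

Any such method must at least achieve *person-by-person* (PbP) optimality: no member should gain by changing its policy alone. This is Nash equilibrium with a common reward. Unlike team optimality, which is NP-hard already for one step, it can be tractable. Liu and Zhang [8] compute approximate equilibria of observable games in quasi-polynomial time for sharing patterns whose common beliefs do not depend on the strategies. Their examples include one-step delay, and longer delays when at most one agent controls the state. They also prove PSPACE-hardness when either sharing or observability is dropped.

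For general controlled dynamics and $n\ge2$, common beliefs do depend on the strategies. Charalambous, Guvercin and Djouadi [9] characterize PbP optimality in this setting through coupled dynamic programs. These retain the whole shared history, which they compress only under an injectivity condition. Finite-window guarantees are available under additional stability conditions [10] or decoupled dynamics [11]. To our knowledge, neither the memory nor the computation required under observability and multi-step delay had been determined.

The main contributions of this paper are the following.

- We give a member-side value iteration that is $\epsilon$-PbP optimal for every delay and any number of members, given an accurate window model (Theorem 1). Low rank and joint observability provide such a model. The delay adds at most $2(n-1)/\epsilon$ steps to the window.
- We prove a matching worst-case lower bound on memory, for every $n\ge2$ and every finite-state representation (Theorem 2). In the same teams, near team-optimality requires memory exponential in the horizon. Logarithmic windows therefore do not suffice under the structural assumptions of [1].
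- We prove that PbP optimality with inverse-polynomial accuracy is PSPACE-complete for every fixed $n\ge2$, even with rank five and nearly perfect individual sensors (Theorem 3). With $n=1$, the same teams are solved in polynomial time.

The lower bounds must exclude all equilibria, including poor ones. Because actions are shared, a deviation is eventually seen and can be punished, and such threats can sustain simple policies. Both constructions secure the gain from a deviation before it becomes visible.

Section II formulates the problem, and Section III presents the algorithm. Section IV gives the analysis, and Section V concludes. The lower bounds are proved in the Appendix.

## II. Preliminaries

### A. Notation

We write $[m]=\{1,\dots,m\}$ and $x_{a:b}=(x_a,\dots,x_b)$, omitting entries with nonpositive index. The superscript $-i$ refers to all members except $i$. The field with $q$ elements is $\mathbb F_q$.

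### B. Problem Formulation

A team has $N$ members, a horizon $H$, a finite state space $\mathcal S$, and finite action and observation sets $\mathcal A^i$ and $\mathcal O^i$. Let $\mathcal A$ and $\mathcal O$ be the joint sets, and put
$$B=|\mathcal O||\mathcal A|.$$
The initial state has a known law. At step $h$, the members observe $o_h^i\sim O^i(\cdot\mid s_h)$, independently given $s_h$. They choose $a_h$ and receive $r_h(o_h,a_h)\in[0,1]$, and the state moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$.

With delay $n\ge1$, member $i$ knows
$$I_h^i=\big(o_{1:h-n},\,a_{1:h-n},\,o^i_{h-n+1:h},\,a^i_{h-n+1:h-1}\big).$$
A policy chooses $a_h^i=\pi_h^i(I_h^i,\zeta^i)$. The seeds $\zeta^i$ are independent of the environment, but may be correlated with one another. The value of $\pi$ is
$$V^\pi=\frac1H\,\mathbb E^\pi\sum_{h=1}^H r_h(o_h,a_h)\in[0,1].$$

**Definition 1.** A policy $\pi$ is *$\epsilon$-PbP optimal* if $V^{(\hat\pi^i,\pi^{-i})}\le V^\pi+\epsilon$ for every member $i$ and every policy $\hat\pi^i$ of that member.

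The deviation $\hat\pi^i$ may use all of $I_h^i$ and $\zeta^i$. Independent seeds give approximate Nash equilibria, and correlated seeds give approximate correlated equilibria. Our lower bounds cover both.

**Definition 2.** The policy $\pi^i$ has *window $W$* if $\pi_h^i$ uses only the seed and the entries of $I_h^i$ with time index greater than $h-W$. It has *$M$ memory states* if it can be written as
$$(a_h^i,m_{h+1})=F_h(m_h,e_h^i,\zeta^i),\qquad m_h\in[M],\quad m_1=1,$$
where $e_h^i=(o_h^i,a_{h-1}^i,o_{h-n},a_{h-n})$ is the newly received data.

A policy with window $W$ can be implemented with $B^W$ memory states. The maps $F_h$ are arbitrary, so the definition also covers recursively updated quantized beliefs and learned recurrent representations.

### C. Low Rank and Observability

**Assumption 1.** For each $h$, $P_h(s'\mid s,a)=\omega_h(s')^\top\psi_h(s,a)$ with $\omega_h,\psi_h$ taking values in $\mathbb R^d$.

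**Assumption 2.** The joint observation kernel $O$ is $\gamma$-observable: $\|Ob-Ob'\|_1\ge\gamma\|b-b'\|_1$ for all distributions $b,b'$ on $\mathcal S$.

The team is *individually $\gamma$-observable* if every $O^i$ satisfies this inequality. It is *state-revealing* if the joint observation determines the state, in which case Assumption 2 holds with $\gamma=1$.

**Definition 3.** An *$(L,\eta)$-model* consists of a law $\bar P_0$ for $o_1$ and kernels $\bar P_h(o_{h+1}\mid o_{h-L+1:h},a_{h-L+1:h})$ whose values satisfy $|\bar V^\pi-V^\pi|\le\eta$ for every policy $\pi$.

A state-revealing team is its own $(1,0)$-model.

## III. Algorithm Design

The algorithm alternates best responses, as in joint equilibrium-based policy search [12]. What makes it efficient here is a bound on how far back a best response must look.

*Step 1: Common model.* All members hold the same $(L,\epsilon/4)$-model. They start from constant policies.

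*Step 2: Member-side information state.* Suppose the current policies are deterministic with window $W\ge L+1$. Let $z_h$ consist of the entries of $I_h^i$ with index greater than $h-(W+n-1)$. Member $i$ does not know
$$u=(o^{-i}_{h-n+1:h},\,a^{-i}_{h-n+1:h-1}).$$
It assigns to $u$ a probability proportional to
$$\prod_{t=h-n+1}^{h}\bar P_{t-1}(o_t\mid o_{t-L:t-1},a_{t-L:t-1})\prod_{t=h-n+1}^{h-1}\prod_{j\ne i}\mathbf 1\{a_t^j=\pi_t^j(I_t^j)\}.\tag{1}$$
Factors with $t<1$ are omitted. If all weights vanish, any distribution is used.

*Step 3: Value iteration.* Starting from $J_{H+1}=0$, member $i$ computes
$$J_h(z_h)=\max_{a_h^i\in\mathcal A^i}\mathbb E\Big[\tfrac1H r_h(o_h,a_h)+J_{h+1}(z_{h+1})\,\Big|\,z_h,a_h^i\Big].\tag{2}$$
Here $u$ is drawn from (1), the other members follow their policies, and $o_{h+1}$ is drawn from $\bar P_h$.

**Algorithm 1: Value iteration with growing windows**

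1. Initialize constant policies and set $W=L+1$.
2. Each member solves (2) and computes the gain in $\bar V$ from switching to its greedy policy.
3. If no gain exceeds $\epsilon/2$, return the current policies.
4. Otherwise, the member with the smallest index among those gaining more than $\epsilon/2$ switches. Set $W\leftarrow W+n-1$ and go to line 2.

Every maximization is over one member's actions. With a fixed tie-breaking rule, each member can run the whole procedure locally and obtain the same result.

## IV. Memory and Complexity Analysis

### A. Technical Lemmas

We use two results from earlier work. The first is the low-rank form of the filter stability theorem of [6].

**Lemma 1** ([7]; restated as [1, Lemma 1]). *Under Assumptions 1 and 2, for every $\epsilon_1\in(0,1/2]$ there are $L=O(\gamma^{-4}\log(d/\epsilon_1))$ and kernels $\bar P_h$ such that, for every policy and every $h$,*
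$$\mathbb E^\pi\big\|\bar P_h(\cdot\mid o_{h-L+1:h},a_{h-L+1:h})-\mathbb P(o_{h+1}=\cdot\mid o_{1:h},a_{1:h})\big\|_1\le\epsilon_1 .$$

The kernels are the predictions of a Bayes filter restarted from a fixed prior. Coupling the two processes step by step shows that they form an $(L,H\epsilon_1/2)$-model.

The second result is the arithmetization behind $\mathrm{IP}=\mathrm{PSPACE}$. Let $\Phi$ be a quantified Boolean formula with $v$ variables and $J$ clauses of at most three literals, in which each variable occurs at most three times. Deciding such formulas is PSPACE-complete: the occurrences of a variable can be replaced by innermost existential copies, tied to it by a cycle of implications.

Let $C_j$ be the standard polynomial of clause $j$, which equals $1$ on satisfying Boolean inputs and $0$ on the others. Write $X|_{k\leftarrow z}$ for $X$ with its $k$th coordinate replaced by $z$.

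**Lemma 2** ([13], in the form of [14]). *From $\Phi$ one can compute in polynomial time an integer $H\ge2$, indices $k_2,\dots,k_H\in[v]$, and maps*
$$\theta_h(z,b_0,b_1)\in\{\,b_0b_1,\ \ b_0+b_1-b_0b_1,\ \ (1-z)b_0+zb_1\,\}$$
*with the following property. Over any prime field, define $f_H=\prod_jC_j$ and*
$$f_{h-1}(X)=\theta_h\big(X_{k_h},\,f_h(X|_{k_h\leftarrow0}),\,f_h(X|_{k_h\leftarrow1})\big).$$
*Then each $f_h$ has degree at most three in every variable, and $f_1$ is the constant truth value of $\Phi$.*

### B. Main Results

We first show that a best response lengthens the window by at most $n-1$.

**Lemma 3.** *Suppose the members other than $i$ use deterministic policies with window $W\ge L+1$. Then the greedy policy of (2) has window $W+n-1$ and maximizes $\bar V$ over all policies of member $i$.*

*Proof.* The first product in (1) involves time indices at least $h-n+1-L$. The second involves indices at least $h-n+2-W$. Since $W\ge L+1$, both are functions of $(z_h,u)$.

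Fix a deterministic policy of member $i$. In the window model, the probability of the joint history $(I_h^i,u)$ is (1) multiplied by further factors. These describe the observations up to step $h-n$, the other members' actions up to step $h-n$, and member $i$'s own actions. All of them depend only on $I_h^i$. Hence (1), normalized, is the conditional law of $u$ given $I_h^i$, whatever policy member $i$ uses.

The triple $(z_h,u,a_h^i)$ determines $a_h^{-i}$, the reward, and the law of $z_{h+1}$. Thus the conditional expected reward and the conditional law of $z_{h+1}$, given $(I_h^i,a_h^i)$, depend only on $(z_h,a_h^i)$. Backward induction shows that (2) is optimal among deterministic policies. Randomized policies are mixtures of these. ∎

**Theorem 1.** *Let $n\ge1$ and $\epsilon\in(0,1)$. Given an $(L,\epsilon/4)$-model, Algorithm 1 returns a deterministic $\epsilon$-PbP optimal policy with window at most*
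$$L+1+\frac{2(n-1)}{\epsilon}.$$
*It uses $\mathrm{poly}(N,H,1/\epsilon)\,B^{O(L+(n-1)/\epsilon)}$ arithmetic operations. Under Assumptions 1 and 2 one can take $L=O(\gamma^{-4}\log(2dH/\epsilon))$. For a state-revealing team one can take $L=1$.*

*Proof.* Each switch raises $\bar V\in[0,1]$ by more than $\epsilon/2$, so there are fewer than $2/\epsilon$ switches. Lemma 3 then gives the bound on the window.

At termination, Lemma 3 shows that every deviation satisfies
$$V^{(\hat\pi^i,\pi^{-i})}\le\bar V^{(\hat\pi^i,\pi^{-i})}+\tfrac\epsilon4\le\bar V^\pi+\tfrac{3\epsilon}4\le V^\pi+\epsilon .$$
Each use of (2) enumerates windows of length at most $L+1+3(n-1)/\epsilon$, together with at most $B^{n+1}$ values of $(u,a_h^i,o_{h+1})$. This gives the operation count. For the bound on $L$, apply Lemma 1 with $\epsilon_1=\epsilon/(2H)$. ∎

The next theorem shows that no representation of the history improves the delay term by more than a constant factor in the worst case.

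**Theorem 2.** *Let $n\ge2$ and $0<\epsilon\le1/48$. There is a state-revealing team with two members, horizon $H\le n/\epsilon$, rank $d\le n^3\epsilon^{-9}$, and rewards depending only on the observation, with the following properties.*

*(a) In every $\epsilon$-PbP optimal policy, some member needs at least*
$$B^{\frac{n-1}{360\,\epsilon}-3}$$
*memory states. In particular, its window is at least $(n-1)/(360\epsilon)-3$.*

*(b) In every policy whose value is within $1/5$ of the team optimum, some member needs at least $B^{H/20-4}$ memory states. Here $H\ge(n-1)/(18\epsilon)$.*

*Proof.* See Appendix A. ∎

**Remark 1.** Theorems 1 and 2 determine the worst-case exponent of the memory for state-revealing teams: it is of order $(n-1)/\epsilon$, up to an additive constant. The same holds for the running time of any method that tabulates its information states, as value iteration does.

**Remark 2.** The setting of [1] also asks for a time-invariant kernel and a positive observability constant for each sensor. The window bound survives both requirements.

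A clock in the state makes the kernel time-invariant and multiplies the rank by at most $H$. Next, let each sensor also reveal the state with probability $\mu=\epsilon/(8H)$, and output a blank otherwise. The team becomes individually $\mu$-observable. With probability at least $1-2H\mu$, only blanks occur. Hence an $(\epsilon/2)$-PbP optimal policy of the new team, fed with blanks, is $\epsilon$-PbP optimal in the original team and has the same window.

In these teams $\gamma^{-4}\log(2dH/\epsilon)=O(\log(n/\epsilon))$, while the required window is of order $n/\epsilon$. A window that predicts the observations accurately can therefore be exponentially too short for decentralized decisions.

A policy with many memory states might still be easy to evaluate online. Our last result excludes this in general, unless PSPACE is easy.

**Theorem 3.** *Consider the following problem. The input is a team given by rational tables, a delay $n$, and $H$ and $1/\epsilon$ in unary. The output is the first-step decision rules of some $\epsilon$-PbP optimal policy, as distributions over actions given observations.*

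*This problem can be solved in polynomial space. For every fixed $n\ge2$ and rational $\gamma\in(0,1)$, it is PSPACE-hard on teams that satisfy all of the following:*

- *there are two members;*
- *the transition kernel is time-invariant and has rank at most five;*
- *the team is state-revealing and individually $\gamma$-observable.*

*Proof.* See Appendix B. ∎

**Remark 3.** With $n=1$, Theorem 1 solves every state-revealing instance in polynomial time, so the threshold in the delay is exact. Moreover, the quasi-polynomial equilibrium guarantees of [8] cannot extend to general two-step delayed sharing, even with a common reward, unless PSPACE has quasi-polynomial algorithms.

## V. Concluding Remarks

Given a window model, member-side dynamic programming achieves PbP optimality under any sharing delay. The delay costs order $(n-1)/\epsilon$ additional steps of memory, and this is necessary in the worst case. At inverse-polynomial accuracy, two steps of delay already make the problem PSPACE-complete, despite constant rank and accurate sensors.

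These results concern planning. Theorem 1 applies to any learned model that satisfies Definition 3, but we prove no sample-complexity bound. The exponent is shown to be optimal for memory and for tabulating methods, not for the running time of arbitrary algorithms. We also do not determine the exact memory exponent when the rank, the alphabets or the individual observability constants are held fixed.

## VI. Appendix

Notation introduced in each subsection is local to it.

### A. Proof of Theorem 2

The members take turns reporting the restriction of a polynomial to a random line. Each report is compared with the preceding one at a hidden point. The comparison is borrowed from the point-versus-line test for low-degree polynomials [15].

**The team.** Put
$$T=\lfloor1/(24\epsilon)\rfloor,\qquad k=(n-1)T,\qquad h_t=1+(n-1)t\quad(0\le t\le T).$$
Then $T\ge2$ and $T\ge1/(36\epsilon)$. Let $H=h_{T+1}=2h_T=2(k+1)$, which lies between $(n-1)/(18\epsilon)$ and $n/\epsilon$. Choose a prime $q\in[64T^2k,128T^2k]$. Let $i(t)=1$ for odd $t$ and $i(t)=2$ for even $t$.

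The team is either *alive* or *dead*, and both members see which. It starts alive, and death is permanent. The reward is $1$ while alive and $0$ afterwards.

At each step $2\le h\le k+1$ at which the team is alive, both members see a fresh uniform polynomial $w_h\in\mathbb F_q[X]$ of degree less than $k$. Define
$$f_h(X,Y)=\sum_{l=2}^h w_l(X)\,Y^{l-2}.$$
These polynomials have total degree less than $2k$, and $f_{h_T}$ is uniform on a set of size $q^{k^2}$.

Fix an affine parametrization of each line of $\mathbb F_q^2$. An action is a univariate polynomial of degree less than $2k$, read as a function on a line.

Round $t\in[T]$ consists of the steps $h_{t-1}<h\le h_t$ and proceeds as follows.

1. The state carries a record $(x_{t-1},v)\in\mathbb F_q^2\times\mathbb F_q$, seen only by member $i(t-1)$. In the first round, $x_0$ is uniform and $v$ starts at $0$.
2. On entering step $h$, the quantity $(f_h-f_{h-1})(x_{t-1})$ is added to $v$. It depends only on $h$, $w_h$ and $x_{t-1}$.
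3. At step $h_t$, member $i(t)$ alone sees a uniform line $\ell_t$ through $x_{t-1}$. If its action $a$ has $a(x_{t-1})\ne v$, the team is dead from the next step on.
4. Otherwise, if $t<T$, the next record starts as $(x_t,a(x_t))$. Here $x_t=x_{t-1}$ with probability $q^{-2}$, and $x_t$ is uniform on $\ell_t\setminus\{x_{t-1}\}$ with the remaining probability.

All other actions are ignored by the dynamics. After step $h_T$, only the alive or dead status remains. The state is the pair of observations, so the team is state-revealing. States unreachable at step $h$ are sent to the dead state.

Every row of $P_h$ is a mixture of the dead state and at most $q^3$ fixed distributions, one for each record before its update. Since $q\le128(n-1)T^3$, the rank is at most $q^3+1\le n^3\epsilon^{-9}$. Also $|\mathcal O^i|\le q^{k+4}$ and $|\mathcal A^i|=q^{2k}$. Therefore
$$16\le B\le q^{10k}.\tag{3}$$

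**Wrong answers are detected.** The *correct answer* in round $t$ is the restriction of $f_{h_t}$ to $\ell_t$. Member $i(t)$ can compute it. If all earlier answers were correct, then $v=f_{h_t}(x_{t-1})$ at step $h_t$. Correct play therefore never dies, and the team optimum is $1$.

Fix a policy $\pi$. Let $\hat\pi^i$ answer correctly in member $i$'s rounds and otherwise follow $\pi^i$. Call the run of $(\hat\pi^1,\hat\pi^2)$ the *correct run*. The *proposal* in round $t$ is the action that $\pi^{i(t)}$ would choose at step $h_t$ of this run.

At step $h_t$, the shared data end at step $h_t-n=h_{t-1}-1$. Thus, in the correct run, the information of member $i(t)$ other than $\ell_t$ is a function of the seeds, the polynomials $w_h$, and
$$x_0,\ell_1,x_1,\dots,\ell_{t-2},x_{t-2}.$$
Given these, $x_{t-1}$ is uniform on $\mathbb F_q^2$. For $t=1$ this holds by definition. For $t\ge2$, each point other than $x_{t-2}$ has probability $(1-q^{-2})/((q+1)(q-1))=q^{-2}$.

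Consequently, $\ell_t$ is uniform and independent of those variables. Given them and $\ell_t$, the point $x_{t-1}$ is uniform on $\ell_t$.

A wrong proposal agrees with the correct answer at fewer than $2k$ points. The probability that some wrong proposal would pass its test is therefore at most
$$\eta=2kT/q\le1/(32T).$$

**All proposals are correct with probability at least one half.** Let $\sigma_i$ be the first round in which member $i$ makes a wrong proposal, or $T+1$ if there is none. Put $\sigma=\min(\sigma_1,\sigma_2)$. The run of $\pi$ coincides with the correct run until the answer in round $\sigma$. Hence
$$V^\pi\le\mathbb E[h_\sigma]/H+\eta.\tag{4}$$
The run of $(\hat\pi^1,\pi^2)$ coincides with the correct run until the answer in round $\sigma_2$, so it stays alive for at least $h_{\sigma_2}$ steps. The same holds with the members exchanged.

If $\sigma\le T$, then $\max(\sigma_1,\sigma_2)\ge\sigma+1$. Moreover, $(h_{t+1}-h_t)/H\ge1/(3T)$ for every $t\le T$. It follows that
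$$V^{(\hat\pi^1,\pi^2)}+V^{(\pi^1,\hat\pi^2)}\ge\frac{2\,\mathbb E[h_\sigma]}H+\frac{\mathbb P(\sigma\le T)}{3T}.\tag{5}$$
If $\pi$ is $\epsilon$-PbP optimal, (4) and (5) give
$$\mathbb P(\sigma\le T)\le6T(\epsilon+\eta)\le\tfrac14+\tfrac3{16}<\tfrac12 .$$
If instead $V^\pi\ge4/5$, then (4) and $h_T=H/2$ give $\mathbb P(\sigma\le T)\le2/5+2\eta<1/2$. In both cases, the proposal in round $T$ is correct with probability at least $1/2$.

**Counting memory states.** Suppose member $i(T)$ has $M$ memory states, and fix the seeds. Its proposal in round $T$ is determined by $\ell_T$ and by a variable $U$ consisting of its memory and its other new data. The variable $U$ takes at most $MB^2$ values. Each value defines a table from lines to answers.

Say that a polynomial of total degree less than $2k$ *fits* a table if its restriction equals the table entry on at least a quarter of all lines. A uniform point of a uniform line is uniform in the plane. By the Schwartz–Zippel lemma, two distinct such polynomials therefore have the same restriction on at most a fraction $2k/q\le1/128$ of the lines.

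Five polynomials fitting one table would cover a fraction at least $5/4-10/128>1$ of the lines. So at most four fit each table, and at most $4MB^2$ fit any table at all.

The line $\ell_T$ is uniform and independent of $(f_{h_T},U)$. Averaging over the seeds gives
$$\tfrac12\le\tfrac14+4MB^2q^{-k^2}.$$
By (3), $M\ge q^{k^2}/(16B^2)\ge B^{k/10-3}$. Part (a) follows from $k\ge(n-1)/(36\epsilon)$, and part (b) from $k=H/2-1$. ∎

### B. Proof of Theorem 3

**Polynomial space.** Run the improvement scheme of Algorithm 1 in the true model, with full histories, threshold $\epsilon$ and fixed tie-breaking. It makes at most $1/\epsilon$ switches between deterministic policies.

Each policy is recomputed on demand. Given a subroutine for the current joint policy, a member's best action at any information set, and its best value, can be found by depth-first search to depth $H$ using unnormalized probabilities. All numbers involved have polynomial length. The subroutines are nested to depth at most $1/\epsilon+1$, so polynomial space suffices.

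For hardness, we first express the interactive proof of Lemma 2 as a system of linear equations. We then make the team minimize its squared residuals. Linear relaxations of interactive proofs are familiar from non-signaling proof systems [16]. The use of convexity to pass from PbP optimality to team optimality goes back to Radner [17].

**Lemma 4.** *From $\Phi$ one can compute in polynomial time integers $H,m,K$ and a prime $p$, all polynomially bounded, and the following system in variables $x_{h,j}$, $(h,j)\in[H]\times[m]$.*

*For each $(h,c)\in[H]\times[m]$ there are three slots $(h_r,j_r)\in[H]\times[m]$, $r=1,2,3$, with $h_r\in\{h-1,h\}$. There is also an affine function $\ell_{h,c}(w;y_1,y_2,y_3)$ whose four coefficients lie in $\{-1,0,1\}$ and may depend on $w\in\mathbb F_p$. Given $w_1,\dots,w_H$, write*
$$\ell_{h,c}(x)=\ell_{h,c}(w_h;x_{h_1,j_1},x_{h_2,j_2},x_{h_3,j_3}).$$

*(i) There are $x^*_{h,j}\in\{0,1\}$, depending only on $w_{1:h}$, with $\ell_{h,c}(x^*)=0$ for all $h,c$.*

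*(ii) Let $x_{h,j}\in[0,1]$ be random. Suppose that each $w_{h+1}$ is uniform and independent of $(w_{1:h},x_{h,1:m})$. If $f_1$ is the truth value of $\Phi$, then*
$$\mathbb E|x_{1,1}-f_1|\le K\max_{h,c}\mathbb E|\ell_{h,c}(x)|.$$

*Proof.* Apply Lemma 2 with a prime $p\in[6H,12H]$. Put
$$u_1=0\in\mathbb F_p^v,\qquad u_h=u_{h-1}|_{k_h\leftarrow w_h},\qquad g_h(Z)=f_{h+1}(u_h|_{k_{h+1}\leftarrow Z}).$$
Each $g_h$ has degree at most three, and $g_{h-1}(w_h)=f_h(u_h)$.

*Registers.* Each register below belongs to one step $h$, has at most $p^5$ possible values, and has a true value determined by $w_{1:h}$.

- $U_{h,k}$ has true value $u_{h,k}$.
- For $h<H$, $G_h$ holds a pair $(z,g)$ with $\deg g\le3$. Its true value is $(u_{h,k_{h+1}},g_h)$. Put $\mathrm{val}(G_h)=\theta_{h+1}(z,g(0),g(1))$.
- At step $H$, $F_j$ has as true value the product $\prod_{l<j}C_l(u_H)$, followed by the coordinates of $u_H$ that occur in clause $j$. Let $\mathrm{val}(F_j)$ be its first component times $C_j$ evaluated at its other components. Put $G_H=F_J$.
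- At step $1$, $Y$ takes values in $\mathbb F_p$ and has true value $f_1$.

The true values give $\mathrm{val}(G_h)=f_h(u_h)$, and they pass the following tests.

1. $U_{1,k}=0$. For $h\ge2$, $U_{h,k_h}=w_h$, and $U_{h,k}=U_{h-1,k}$ if $k\ne k_h$.
2. Each component of $G_h$ or $F_j$ that is meant to hold $u_{h,k}$ equals $U_{h,k}$.
3. The first component of $F_1$ is $1$. For $j\ge2$, that of $F_j$ is $\mathrm{val}(F_{j-1})$.
4. For $h\ge2$, the polynomial in $G_{h-1}$ takes the value $\mathrm{val}(G_h)$ at $w_h$.
5. $Y=\mathrm{val}(G_1)$.

Each test has the form $\alpha(R)=\alpha'(R')$, where $R,R'$ belong to steps $h-1$ or $h$ and the maps into $\mathbb F_p$ may depend on $w_h$. A side that involves no register is represented by a register with a single value.

*Equations.* Introduce a variable $x_R(\sigma)$ for each value $\sigma$ of each register $R$. Impose $\sum_\sigma x_R(\sigma)=1$. For each test and each $b\in\mathbb F_p$, impose
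$$\sum_{\sigma:\,\alpha(\sigma)=b}x_R(\sigma)=\sum_{\sigma:\,\alpha'(\sigma)=b}x_{R'}(\sigma).$$
Using partial sums as new variables of step $h$, split each of these equations into at most $3p^5$ equations with at most three variables. Pad with unused variables and trivial equations to a common number $m$ per step. Let $x_{1,1}=x_Y(1)$. The indicators of the true values, and their partial sums, prove (i).

*Error propagation.* Let $\varrho=\max_{h,c}\mathbb E|\ell_{h,c}(x)|$. Each unsplit equation has expected absolute residual at most $3p^5\varrho$.

Normalize $x_R$ to a probability vector $\hat x_R$, using a fixed one if $x_R=0$. Then $\mathbb E\|x_R-\hat x_R\|_1\le3p^5\varrho$. For every test, the laws of $\alpha$ under $\hat x_R$ and of $\alpha'$ under $\hat x_{R'}$ are therefore at expected $\ell_1$ distance at most
$$(p+2)\,3p^5\varrho\le\delta:=6p^6\varrho .$$

For a register, or a function of one, let $e(\cdot)$ be the expected mass that $\hat x$ puts on outcomes different from the true one. The errors of the two sides of a test differ by at most $\delta$. The error of a function of $R$ is at most $e(R)$, which is at most the sum of the errors of its components.

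Test 1 gives $e(U_{h,k})\le H\delta$. Each component in test 2 then has error at most $2H\delta$. Test 3 gives $e(G_H)\le7HJ\delta$.

In test 4, $w_h$ is independent of $\hat x_{G_{h-1}}$ and of the true polynomial $g_{h-1}$. A wrong polynomial agrees with $g_{h-1}$ at no more than three points. Hence the polynomial component of $G_{h-1}$ has error at most $(e(G_h)+\delta)/(1-3/p)$, and
$$e(G_{h-1})\le(1-3/p)^{-1}\big(e(G_h)+3H\delta\big).$$
Since $(1-3/p)^{-H}\le2$, we get $e(G_1)\le(14HJ+6H^2)\delta$. Test 5 and the normalization of $x_Y$ add at most $2\delta$. Thus $\mathbb E|x_{1,1}-f_1|\le22H^2J\delta$, which proves (ii) with $K=132H^2Jp^6$. ∎

**The team.** Define, in this order,
$$\beta=\frac1{4H},\quad\lambda=\frac{1-\gamma}{2p},\quad\kappa=\frac{\beta\lambda^3}{2m^2},\quad\eta=\Big(\frac{\kappa}{1728K^2}\Big)^2,$$
$$N_0=\lceil45/\eta\rceil,\qquad N_1=m(N_0+1),\qquad\rho=\eta/114 .$$
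Let $\Gamma=\{0,1/N_0,\dots,1\}$. Member 1 chooses a pair $(\hat\jmath,a)\in[m]\times\Gamma$, and we identify these pairs with the integers in $[N_1]$. Member 2 chooses $y\in\Gamma^3$.

A state consists of an element $w\in\mathbb F_p$, drawn afresh and uniformly at each step, and one signal for each member. There are five types, where $j,c\in[m]$ and $z\in\{0,\dots,N_1\}$.

| Type | Signal of member 1 | Signal of member 2 |
|---|---|---|
| idle | blank | blank |
| direct | $j$ | $(c,0)$ |
| opening | $j$ | blank |
| closing | repeat | $(c,z)$ |
| final | end | end |

Initially, and after an idle state, the type is direct with probability $\beta$, opening with probability $\beta$, and idle otherwise. The indices $j$ and $c$ are always uniform and independent. Direct, closing and final states lead to a final state.

An opening state leads to a closing state. Let $b\in[N_1]$ encode the pair formed by the signal $j$ and the number $a$ chosen by member 1. The closing state has
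$$\mathbb P(z)=\rho\,(z-b)^2/N_1^3\qquad(z\in[N_1]),\tag{6}$$
and $z=0$ with the remaining probability, which is at least $1-\rho$.

The rows (6) are quadratic in $b$, so they span a space of dimension at most three. The kernel has only two other distinct rows. It is therefore time-invariant with rank at most five.

Member $i$ observes $w$, its own signal, and a noisy copy $\xi^i$ of the state. The copy equals the state with probability $\gamma$, and is otherwise drawn from a law $\nu$. Here $\nu$ is the equal mixture of the uniform law on the $p$ idle states and the uniform law on $\mathcal S$.

The copies make the team individually $\gamma$-observable. The two signals and $w$ reveal the state. For every state $s$, idle state $s^\circ$ and value $\xi$,
$$\mathbb P(\xi\mid s)\ge\lambda\,\mathbb P(\xi\mid s^\circ),\qquad\mathbb P(\xi\mid s)\ge\lambda':=\frac{1-\gamma}{2|\mathcal S|}.\tag{7}$$
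The first inequality holds because $\mathbb P(\xi\mid s)\ge(1-\gamma)\nu(\xi)$ and $\mathbb P(\xi\mid s^\circ)\le2p\,\nu(\xi)$.

To define the costs, put $\Lambda=20N_1^3/(\rho\lambda')$ and
$$D_{h,c}(w;t,j,a,y)=\ell_{h,c}(w;y)^2+\sum_{r:\,(h_r,j_r)=(t,j)}(y_r-a)^2\in[0,19].$$
At step $h$, a direct state costs $D_{h,c}(w;h,j,a,y)$. A closing state costs
$$D_{h,c}(w;h-1,\hat\jmath,a,y)+\Lambda\,\mathbf 1\{(\hat\jmath,a)=z\}.$$
All other states cost nothing. The reward is $1-\text{cost}/(\Lambda+19)$. Finally, set
$$\epsilon'=\eta/117,\qquad1/\epsilon=\lceil H(\Lambda+19)/\epsilon'\rceil .$$
All sizes, and $1/\epsilon$, are polynomial in the size of $\Phi$.

Let $C$ denote expected total cost, and let $\pi$ be $\epsilon$-PbP optimal. Then no member can lower $C$ by more than $\epsilon'$. Call the number $a$ chosen on a signal $j$ the *answer* of member 1. Call the triple $y$ chosen on a signal $(c,z)$ the *answer* of member 2. Each member answers at most once in an episode.

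**Step 1: Member 1 repeats truthfully.** A report on the signal "repeat" is *truthful* if it equals $b$. By (6), a truthful report never incurs the penalty $\Lambda$. Let $\tilde\pi$ be $\pi$ with all reports made truthful.

Condition on the seeds, on the history through an opening state, and on $w$ and $c$ at the following closing state. The report under $\pi$ is then a function of the new copy $\xi^1$ alone. Call this conditioning *bad* if some value $\xi_0$ produces a report $b'\ne b$.

On a bad conditioning, the event $\{z=b',\ \xi^1=\xi_0\}$ has probability at least $\rho\lambda'/N_1^3$. The conditional cost is therefore at least $20$, whereas truthful reporting costs at most $19$. Thus
$$C(\tilde\pi)\le C(\pi)-\mathbb P(\text{bad}),\qquad\text{and so}\qquad\mathbb P(\text{bad})\le\epsilon'.$$

Now let one member change only its answer in $\tilde\pi$, with reports kept truthful. Member 1 gains at most $\epsilon'$, since $C(\tilde\pi)\le C(\pi)$. A change by member 2 affects neither the penalty nor the bad event. Its gains against $\pi^1$ and against $\tilde\pi^1$ therefore differ by at most $38\,\mathbb P(\text{bad})$. In either case, the gain is at most $39\epsilon'$.

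**Step 2: The cost is small.** Let $C_0$ be the expected cost in the auxiliary team in which $z$ is always $0$. For truthful policies, coupling gives $|C-C_0|\le19\rho$. So a change of one member's answer lowers $C_0(\tilde\pi)$ by at most
$$39\epsilon'+38\rho=2\eta/3 .$$

In the auxiliary team, states and observations do not depend on actions. Member 2 answers at most one step after member 1, and $n\ge2$. Hence *changing one member's answer does not change the other's answer*.

Let $a^*=x^*_{t,j}$, where $t$ is the step at which member 1 receives $j$. Let $y_r^*=x^*_{h_r,j_r}$ for the slots of the equation received by member 2. Each member can compute its starred answer from its signal and the values of $w$.

The cost $D$ is a sum of squares of affine functions that vanish at $(a^*,y^*)$. We can therefore write
$$C_0(\tilde\pi)=\|\Delta_1+\Delta_2\|^2,$$
where the norm is the $L^2$ norm of a random vector, $\Delta_1$ is linear in $a-a^*$, and $\Delta_2$ is linear in $y-y^*$. Both vectors are zero if no direct or closing state occurs. From the form of $D$, $\|\Delta_1\|^2\le3$ and $\|\Delta_2\|^2\le12$.

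Let member $i$ move its answer a fraction $\tau\in(0,1]$ of the way to the starred answer, and round to the grid. Before rounding, this replaces $\Delta_i$ by $(1-\tau)\Delta_i$. Each partial derivative of $D$ is at most $10$ in absolute value, so rounding changes the cost by at most $15/N_0\le\eta/3$. Consequently,
$$2\tau\langle\Delta_i,\Delta_1+\Delta_2\rangle-\tau^2\|\Delta_i\|^2\le\eta\qquad(i=1,2).$$
Adding these gives $2\tau C_0(\tilde\pi)\le2\eta+15\tau^2$. With $\tau=\sqrt\eta$,
$$C_0(\tilde\pi)\le9\sqrt\eta=\frac{\kappa}{192K^2}.\tag{8}$$

**Step 3: The policy nearly solves the linear system.** Consider a *reference run* of $\tilde\pi$ in which every state is forced to be idle. The values $w_h$ and the noisy copies are drawn as usual.

Let $x_{h,j}$ be the answer that member 1 would give at step $h$ of this run if its current signal were replaced by $j$. Let $y_{h,c}$ be the answer that member 2 would give if its current signal were replaced by $(c,0)$. The variables $x_{h,j}$ satisfy the independence condition of Lemma 4(ii).

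We claim that for all $h,c,j$ and $t\in\{h-1,h\}\cap[H]$,
$$C_0(\tilde\pi)\ge\kappa\,\mathbb E\,D_{h,c}(w_h;t,j,x_{t,j},y_{h,c}).\tag{9}$$
In the auxiliary team, consider the event that the states before step $t$ are idle, member 1 receives $j$ at step $t$, and member 2 receives $(c,0)$ at step $h$. Its probability is $(1-2\beta)^{t-1}\beta/m^2\ge\beta/(2m^2)$.

On this event, the two answers are the same functions of the seeds, the values of $w$ and the copies as $x_{t,j}$ and $y_{h,c}$ are in the reference run. For $t=h-1$, this uses $n\ge2$: at step $h$, member 2 has not yet received member 1's data from step $h-1$.

Given the event, the seeds, the values of $w$, and the copies before step $t$ have the same joint law as in the reference run. The answers depend on at most three further copies. These are $\xi_h^1,\xi_h^2$ if $t=h$, and $\xi_{h-1}^1,\xi_{h-1}^2,\xi_h^2$ if $t=h-1$. By (7), every outcome of these copies has at least $\lambda^3$ times its reference probability. Since all costs are nonnegative, (9) follows.

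Write $y=y_{h,c}$. By the Cauchy–Schwarz inequality,
$$\ell_{h,c}(x)^2\le4\Big(\ell_{h,c}(w_h;y)^2+\sum_{r=1}^3(y_r-x_{h_r,j_r})^2\Big)\le4\sum_{r=1}^3D_{h,c}(w_h;h_r,j_r,x_{h_r,j_r},y).$$
Together with (8) and (9), this gives
$$\mathbb E\,\ell_{h,c}(x)^2\le12\,C_0(\tilde\pi)/\kappa\le1/(16K^2).$$
Lemma 4 now yields $|\mathbb E\,x_{1,1}-f_1|\le1/4$.

Thus $\Phi$ is true exactly when $\mathbb E\,x_{1,1}>1/2$. This expectation is an explicit average, over polynomially many observations, of member 1's first-step decision rule under $\pi$. That rule therefore decides $\Phi$ in polynomial time. ∎
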